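# A short proof of unconditional moment expansions for a parametrically guided Nadaraya–Watson estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the unconditional bias and variance expansions of Glad (1996). Her theorem is false under its printed hypotheses alone, so we prove it with additional regularity: further smoothness, a bounded design density and conditional fourth moment, a bounded and smooth guide ratio, and two moment bounds on the linearisation of the parameter estimator. The original remainders are then obtained whenever the bandwidth satisfies $h\to0$ and $\liminf nh^3>0$. For every other sequence with $h\to0$ and $nh\to\infty$, the original variance remainder fails in a simple example, and we prove the expansions with one further term in each remainder.

*Key words:* equivalent kernel, leave-one-out argument, Nadaraya–Watson estimator, parametric guide, unconditional moments.

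## Introduction

A guided regression estimator multiplies a parametric fit by a kernel estimate of the correction that the fit needs (Hjort and Glad 1995, Glad 1998). Theorem 2 of Glad (1996) gives the unconditional expectation and variance of the Nadaraya–Watson version, with remainders $O(h^4+h/n)$ and $O(h/n)$. Its proof expands both the random ratio and the guide to second order. It then needs the means, variances and covariances of three ratios, several of which are reported without the long calculations behind them. Wider classes of guided estimators have since been studied, for example by Martins-Filho, Mishra and Ullah (2008) and Fan, Wu and Feng (2009), but we know of no other proof of this theorem.

The present note avoids those calculations. We put a floor under the denominator and observe that the expected weight of an observation is then an *even* function of its displacement from $x$. The leading terms become ordinary kernel integrals. The effect of estimating the guide is only bounded, never evaluated, and a first order expansion is enough for this.

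The ingredients have precedents. Fan (1993) modifies a random denominator to obtain unconditional results, and leaving out one observation is standard for local averages (Györfi et al. 2002). Our bound (7) is a simple instance of the ratio bounds of Collomb (1977) and Doukhan and Lang (2009). The linearisation of the guide, and the insight that the guide ratio is insensitive to the parameter near $x$, are due to Hjort and Glad (1995, Section 3). No result from these works is assumed below.

Section 1 treats a fixed guide and Section 2 an estimated one. Conditions 2 and 3 are additions to the printed hypotheses. The closing Remark shows that the printed statement has to be corrected as regards bandwidth, smoothness and control of the guide. We do not claim that each added assumption is the weakest possible.

## 1 The guided estimator with a fixed start

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Write $f$ for the density of $X$, and $m(z)$ and $\sigma^2(z)$ for the mean and variance of $Y$ given $X=z$. Fix a point $x$, a kernel $K$ and a non-random guide $m_0$, and put

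$$r=m/m_0,\qquad \rho_0(z)=\frac{m_0(x)}{m_0(z)},\qquad t_i=\frac{X_i-x}{h},\qquad k_i=K(t_i),\qquad N=\sum_{i=1}^n k_i .$$

With the convention $0/0=0$, the estimator is

$$\tilde m(x)=\sum_{i=1}^n k_iY_i\,\rho_0(X_i)\big/N. \tag{1}$$

Set $\sigma_K^2=\int t^2K(t)\,dt$ and $R(K)=\int K(t)^2dt$. The first condition collects the hypotheses we take from Glad (1996).

**Condition 1** *On an open interval $S$ containing $x$, the density $f$ is positive and $C^1$, $\sigma^2$ is continuous, and $m$ and $m_0$ are $C^2$. Everywhere $|m_0|>\delta>0$. The kernel is a symmetric, bounded probability density with a finite fourth moment.*

**Condition 2**

*(a) The functions $f(z)$ and $\mathrm E(Y^4\mid X=z)$ are bounded.*

*(b) $r\in C^4(S)$, $f\in C^3(S)$ and $\sigma^2\in C^2(S)$.*

The original proof uses assumptions of this kind tacitly. It takes Taylor expansions to order $h^4$, and its argument that the estimator is almost surely bounded presupposes bounded responses. Here and below, global bounds in $z$ are needed only on the support of $X$, and only on $S$ if $K$ has compact support.

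**Theorem 1** *Assume Conditions 1 and 2, and let $h\to0$ and $nh\to\infty$. Then, for some $c>0$,*

$$\mathrm E\,\tilde m(x)=m(x)+\tfrac12h^2\sigma_K^2\,m_0(x)\Big\{r''(x)+2r'(x)\frac{f'(x)}{f(x)}\Big\}+O\big(h^4+h/n+e^{-cnh}\big), \tag{2}$$

$$\mathrm{Var}\,\tilde m(x)=\frac{R(K)\sigma^2(x)}{nhf(x)}+O\big(h/n+(nh)^{-2}\big). \tag{3}$$

*Without Condition 2(b), the expansions hold with remainders $o(h^2)+O(e^{-cnh})$ and $o(1/(nh))$.*

**Proof** We write $C$ for constants, $\|\cdot\|_p$ for the $L^p$ norm, and $\tau=(nh)^{-1/2}$, so that $h/n=h^2\tau^2$. Indices are dropped for a generic observation. Note that a Taylor expansion of a bounded function at $x$, with remainder $O(|u|^p)$, is valid for all real increments $u$. Thus

$$\lambda:=\mathrm EN=nh\int K(t)f(x+ht)\,dt=nhf(x)\{1+O(h^2)\}.$$

Define

$$w_i=\frac{k_i}{\max(N,\lambda/2)},\qquad \langle Z\rangle=\sum_{i=1}^n w_iZ_i,\qquad H_i=(1+|Y_i|)(1+|t_i|).$$

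Then

$$\sum_i w_i\le1,\qquad w_i\le 2k_i/\lambda,\qquad \mathrm E(kH^4)=O(h), \tag{4}$$

the last by Condition 2(a) and the fourth moment of $K$.

*The floor is harmless.* Let $\kappa=\sup K$. Since $e^{-u}\le1-(1-1/e)u$ on $[0,1]$,

$$\mathrm P(N<\lambda/2)\le e^{\lambda/(2\kappa)}\,\mathrm Ee^{-N/\kappa}\le e^{-\lambda/(8\kappa)}.$$

Put $U=\langle Y\rho_0(X)-m(x)\rangle$. The difference $\tilde m(x)-m(x)-U$ vanishes when $N\ge\lambda/2$, and is always at most $C(1+\sum k_i|Y_i|/N)$ in absolute value. By Jensen's inequality its second moment given the design is bounded. Hence

$$\|\tilde m(x)-m(x)-U\|_2=O(e^{-cnh}). \tag{5}$$

As $e^{-cnh}=O(\tau^4)$, it suffices to find the mean and variance of $U$. We use two facts about the weights.

*The expected weights form an even kernel.* For $j=1,2$ and bounded $\phi$,

$$\mathrm E\sum_i w_i^j\phi(X_i)=\tau^{2j-2}\int L_j(t)\,(\phi f)(x+ht)\,dt, \tag{6}$$

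where $L_j$ is even and $L_j(t)=\{K(t)/f(x)\}^j\{1+O(h^2+\tau^2)\}$ uniformly in $t$.

To see this, let $N'=N-k_1$ and condition on $X_1$. This gives (6) with

$$L_j(t)=\Big\{\frac{nhK(t)}{\lambda}\Big\}^j\,\mathrm E\max(1+y,\tfrac12)^{-j},\qquad y=\frac{K(t)+N'-\lambda}{\lambda}.$$

The function $L_j$ depends on $t$ only through $K(t)$, so it is even. Moreover $\max(1+y,\frac12)^{-j}=1-jy+O(y^2)$ for all real $y$, while $|\mathrm Ey|$ and $\mathrm{Var}\,y$ are both at most $\kappa/\lambda$. The last expectation is therefore $1+O(\tau^2)$.

*Weighted averages concentrate.* Let $p=2$ or $4$, and let $Z$ be a function of $(X,Y)$, possibly depending on $n$. Then

$$\mathrm E(k|Z|^p)=O(h)\quad\Longrightarrow\quad\|\langle Z\rangle-\mathrm E\langle Z\rangle\|_p=O(\tau). \tag{7}$$

Indeed, $|Z|^j\le1+|Z|^p$ for $j\le p$, so $A=\sum k_iZ_i$ has mean and variance $O(nh)$. For $p=4$ we also have $\mathrm E(A-\mathrm EA)^4\le16n\mathrm E(kZ)^4+3(\mathrm{Var}A)^2=O((nh)^2)$. The same bounds apply to $N$, which is the case $Z=1$. The right side of

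$$\Big|\langle Z\rangle-\frac{\mathrm EA}{\lambda}\Big|\le\frac{2|A-\mathrm EA|}{\lambda}+\frac{2|\mathrm EA|\,|N-\lambda|}{\lambda^2}$$

thus has $L^p$ norm $O(\tau)$. Centring at the mean instead at most doubles the norm.

*The expansions.* Given the design, $U$ has mean $\langle g(X)\rangle$ and variance $\sum w_i^2v(X_i)$, where

$$g(z)=m_0(x)\{r(z)-r(x)\},\qquad v(z)=\sigma^2(z)\rho_0(z)^2 .$$

Both functions are bounded, and $g(x)=0$. By Condition 2(b),

$$(gf)(x+u)=a_1u+a_2u^2+a_3u^3+O(u^4),\qquad (vf)(x+u)=\sigma^2(x)f(x)+b_1u+O(u^2),$$

with $a_2=m_0(x)\{\frac12r''(x)f(x)+r'(x)f'(x)\}$. Odd powers integrate to zero in (6), so

$$\mathrm EU=\frac{h^2\sigma_K^2a_2}{f(x)}+O(h^4+h^2\tau^2),\qquad \mathrm E\sum_iw_i^2v(X_i)=\frac{\tau^2R(K)\sigma^2(x)}{f(x)}+O(h^2\tau^2+\tau^4).$$

The remaining part of $\mathrm{Var}\,U$ is $\mathrm{Var}\langle g(X)\rangle$. This is $O(h^2\tau^2)$ by (7), since $|g(X)/h|\le C|t|$. We have proved (2) and (3).

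Without Condition 2(b), the relative errors in $\lambda$ and $L_j$ are $o(1)$. The expansions of $gf$ and $vf$ stop at orders two and zero, with remainders $u^2\omega_1(u)$ and $\omega_2(u)$, where the $\omega_j$ are bounded and tend to zero with $u$. Dominated convergence in (6) gives the last assertion. $\square$

## 2 The guided estimator with an estimated start

Now take a family $m(z,\beta)$, $\beta\in\mathbb R^q$, and an estimator $\hat\beta$ with target $\beta_0$. The family need not contain the true regression function. Put $m_0=m(\cdot,\beta_0)$, $r=m/m_0$ and

$$\rho(z,\beta)=\frac{m(x,\beta)}{m(z,\beta)},\qquad \hat m(x)=\sum_{i=1}^nk_iY_i\,\rho(X_i,\hat\beta)\big/N .$$

As in Glad (1996), we suppose that

$$\hat\beta-\beta_0=\frac1n\sum_{i=1}^nI_i+\frac bn+\epsilon_n, \tag{8}$$

where $I_i=I(X_i,Y_i)$ has mean zero and finite covariance matrix, $b$ is constant and $\mathrm E\epsilon_n=O(n^{-2})$. To pass from expansions in probability to moments, we add the following.

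**Condition 3**

*(a) The ratio $\rho(z,\beta)$ is bounded, and Lipschitz in $z\in S$, uniformly over a fixed set containing all values of $\hat\beta$. The same holds for $\rho$ and its first two $\beta$-derivatives, uniformly over a ball centred at $\beta_0$. The gradient $\gamma(z)=\partial_\beta\rho(z,\beta_0)$ is in $C^2(S)$.*

*(b) The function $f(z)\,\mathrm E\{|I|(1+Y^2)\mid X=z\}$ is bounded, and $\mathrm E|\epsilon_n|^2=O(h/n)$.*

Part (a) holds, for instance, if $X$ and $\hat\beta$ range over compact sets and the guide is smooth and free of zeros on a neighbourhood of their product. The first bound in (b) replaces the smoothness of $\mathrm E(IY\mid X=z)$ used in the original proof. The second is weaker than $\|\epsilon_n\|_2=O(1/n)$, the mean square form of the rate in Hjort and Glad (1995). Only two moments of $\hat\beta$ are required.

**Theorem 2** *Assume (8) and Conditions 1–3, and let $h\to0$ and $nh\to\infty$. Then $\hat m(x)$ satisfies (2) and (3). In particular, if $\liminf nh^3>0$,*

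$$\mathrm E\,\hat m(x)=m(x)+\tfrac12h^2\sigma_K^2\,m_0(x)\Big\{r''(x)+2r'(x)\frac{f'(x)}{f(x)}\Big\}+O(h^4+h/n),$$

$$\mathrm{Var}\,\hat m(x)=\frac{R(K)\sigma^2(x)}{nhf(x)}+O(h/n).$$

*Without Condition 2(b), the last assertion of Theorem 1 holds for $\hat m(x)$.*

**Proof** If $\liminf nh^3>0$, then $(nh)^{-2}$ and $e^{-cnh}$ are $O(h/n)$, so the displayed formulae follow from (2) and (3).

Since $\rho$ is bounded, the argument for (5) lets us replace $\hat m(x)-m(x)$ by $U+D$, where

$$D=\big\langle Y\{\rho(X,\hat\beta)-\rho_0(X)\}\big\rangle .$$

The moments of $U$ were found above. It is therefore enough to show, without Condition 2(b), that

$$\mathrm ED=O(h/n),\qquad \mathrm ED^2=O(h^2/n),\qquad \mathrm{Cov}(U,D)=O(h/n+\tau^4). \tag{9}$$

Write $\Delta=\hat\beta-\beta_0=\bar I+\eta$, with $\bar I=n^{-1}\sum I_i$. By (8) and Condition 3(b),

$$\mathrm E\eta=O(1/n),\qquad\|\eta\|_2=O(h\tau),\qquad\|\Delta\|_2=O(n^{-1/2})=O(\tau).$$

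Split $D=\Delta^TV+Q$ into a linear term and a remainder, where $V=\langle Y\gamma(X)\rangle$.

*The remainder.* We have $\rho(x,\beta)=1$ for every $\beta$. So $\rho-1$ and its first two $\beta$-derivatives are $O(|z-x|)$ on the respective sets in Condition 3(a). With $\theta=\min(|\Delta|,|\Delta|^2)$, this gives

$$|\rho(z,\hat\beta)-\rho_0(z)|\le C|z-x|\,\theta^{1/2},\qquad|\rho(z,\hat\beta)-\rho_0(z)-\Delta^T\gamma(z)|\le C|z-x|\,\theta .$$

For $\hat\beta$ in the ball these follow from Taylor's formula. Outside it they follow from the triangle inequality, as $|\Delta|$ is then bounded below. Consequently

$$|D|\le Ch\theta^{1/2}\langle H\rangle,\qquad|Q|\le Ch\theta\langle H\rangle .$$

Also $|U|\le C\langle H\rangle$, and both $\langle H\rangle$ and $\langle H\rangle^2$ are at most $M=\langle H^2\rangle$. Hence

$$h^{-1}D^2+|Q|+|UQ|\le Ch\,\theta M. \tag{10}$$

For each $i$, the vector $\Delta$ is the sum of $\bar I-I_i/n$, $I_i/n$ and $\eta$. Its length is at most three times the largest of their lengths, so

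$$\theta/9\le|\bar I-I_i/n|^2+|I_i|/n+\min(|\eta|,|\eta|^2).$$

The first term on the right is independent of the $i$th observation and has mean at most $\mathrm E|I|^2/n$. Multiply by $w_iH_i^2$ and sum over $i$. Using $w_i\le2k_i/\lambda$ in the first two terms and $M=\mathrm EM+(M-\mathrm EM)$ in the third, we get

$$\tfrac19\mathrm E(\theta M)\le\frac2\lambda\mathrm E(kH^2)\,\mathrm E|I|^2+\frac2\lambda\mathrm E(kH^2|I|)+\mathrm E|\eta|^2\,\mathrm EM+\|\eta\|_2\|M-\mathrm EM\|_2 .$$

Here $\mathrm E(kH^2)=O(h)$ and $\mathrm EM=O(1)$ by (4), $\mathrm E(kH^2|I|)=O(h)$ by Condition 3(b), and $\|M-\mathrm EM\|_2=O(\tau)$ by (7). Every term is thus $O(1/n)$. Since $\mathrm EU=O(1)$, (10) shows that $\mathrm ED^2=O(h^2/n)$ and that $\mathrm EQ$ and $\mathrm{Cov}(U,Q)$ are $O(h/n)$.

*The linear term.* Since $\gamma(x)=0$, the function $(m\gamma f)(x+u)$ is a multiple of $u$ up to $O(u^2)$. So (6) gives $\mathrm EV=O(h^2)$. Since $|Y\gamma(X)|\le ChH$, (7) gives $\|V-\mathrm EV\|_4=O(h\tau)$. It also gives $\|U-\mathrm EU\|_4=O(\tau)$. By Hölder's inequality,

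$$|\mathrm{Cov}(U,\Delta^TV)|\le\|U-\mathrm EU\|_4\|\Delta\|_2\|V\|_4=O\{\tau^2(h^2+h\tau)\}=O(h/n+\tau^4),$$

$$|\mathrm E(\eta^TV)|\le|\mathrm E\eta|\,|\mathrm EV|+\|\eta\|_2\|V-\mathrm EV\|_2=O(h/n).$$

Only $\mathrm E(\bar I^TV)$ is left, and by symmetry it equals $\mathrm E(I_1^TV)$. Let

$$V'=\sum_{i\ge2}k_iY_i\gamma(X_i)\big/\max(N',\lambda/2).$$

This is independent of the first observation, so $\mathrm E(I_1^TV')=0$, and $\mathrm E|V'|=O(h)$ by (4). The denominators of $V$ and $V'$ differ by at most $k_1$, whence $|V-V'|\le w_1(ChH_1+|V'|)$. By Condition 3(b),

$$|\mathrm E(I_1^TV)|\le\frac2\lambda\,\mathrm E\big\{k_1|I_1|\,(ChH_1+\mathrm E|V'|)\big\}=O(h^2/\lambda)=O(h/n).$$

This proves (9). $\square$

**Remark** The following examples satisfy the printed hypotheses of Theorem 2 in Glad (1996) and violate its conclusion. In each, $x=0$, both $f$ and $K$ are the uniform density on $[-\frac12,\frac12]$, and $Y$ given $X$ is normal. Thus $N$ is binomial $(n,h)$. Unless stated otherwise, $m=\sigma^2=1$ and the guide is $m(z,\beta)=\beta$ with $\hat\beta=\bar Y$, so that $\rho=1$.

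*(i) Bandwidth.* Here Conditions 1–3 all hold, and $\mathrm{Var}\,\hat m(0)\ge\mathrm E(N^{-1};N>0)$. For $N\ge1$ we have $N^{-1}\ge(N+1)^{-1}+\{(N+1)(N+2)\}^{-1}$. The binomial identity

$$\mathrm E\frac1{(N+1)\cdots(N+j)}=\frac{\mathrm P\{\mathrm{Bin}(n+j,h)\ge j\}}{(n+1)\cdots(n+j)\,h^j},\qquad j=1,2,$$

together with $\mathrm P(N=0)\le e^{-nh}$, then yields

$$\mathrm E(N^{-1};N>0)\ge(nh)^{-1}+\{1+o(1)\}(nh)^{-2}.$$

The variance remainder is therefore not $O(h/n)$ for any sequence with $h\to0$, $nh\to\infty$ and $\liminf nh^3=0$. The bias is exactly $-(1-h)^n$, which is not $O(h^4+h/n)$ when $nh=\log n$. So neither extra term in (2) and (3) can be dropped.

*(ii) Smoothness.* Take $h=n^{-1/5}$. If $m(z)=1+|z|^3$, the bias is $h^3/32+O(e^{-nh})$, although its $h^2$ term vanishes. If instead $\sigma^2(z)=1+|z|$, the variance is at least $(1+h/4)\,\mathrm E(N^{-1};N>0)$, which exceeds $(nh)^{-1}$ by at least $1/(4n)$ for large $n$. Condition 1 alone thus gives neither of the printed remainders.

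*(iii) Control of the guide.* Fit $m(z,\beta)=1+\beta z$ by least squares, so that $\hat\beta=\sum X_i(Y_i-1)/\sum X_i^2$. Then $m_0=1$, and (8) holds with $I=12X(Y-1)$, $b=0$ and $\mathrm E\epsilon_n=0$. For $n\ge2$ and $h<1$, there is positive probability that $X_1$ is the only point in the window, in which case $\hat m(0)=Y_1/(1+\hat\beta X_1)$. Given such a design, $(Y_1,\hat\beta)$ is a non-degenerate normal pair, and so $\mathrm E|\hat m(0)|=\infty$. A lower bound on the guide at $\beta_0$ alone does not even ensure that the expectation exists.
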